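# A Converse to the Nonparanormal SKEPTIC

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonparanormal SKEPTIC recovers a graph from pairwise rank correlations, at the parametric rate, when the copula is Gaussian. We ask which other models allow this. Consider any class of copulas that is closed under marginalization and Markov combination and contains one strictly monotonically dependent pair with a density in $L^p$, $p>2$. We prove that either every member is Gaussian or all of the following occur. In the total variation closure of the class, two trivariate copulas have the same Kendall matrix but different graphs, and no finite list of continuous statistics identifies the bivariate copulas. In the class itself, the population SKEPTIC adds a false edge to a three-node chain, and the bivariate copulas cannot be estimated at the parametric rate in Hellinger distance. The same holds with Spearman's rho in place of Kendall's tau.

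## 1. Introduction

The undirected graph of a random vector $X=(X_1,\ldots,X_d)$ omits the edge $(j,k)$ when $X_j$ and $X_k$ are independent given the other coordinates. Although each edge refers to all $d$ variables, the graph of a Gaussian vector can be computed from one number per pair. Liu et al. (2009) kept this feature while freeing the margins. In their *nonparanormal* model, $X$ becomes Gaussian after unknown monotone transformations of its coordinates.

Liu et al. (2012a) and Xue & Zou (2012) showed that the transformations need not be estimated. The matrix of Kendall's tau or Spearman's rho determines the copula, and the resulting *nonparanormal* SKEPTIC converges at the Gaussian rate. The theory within this model is now very precise; see, for example, Zhao (2026).

Since arbitrary margins cost so little, it is natural to ask how much further the model can be enlarged. The standard alternatives each give something up. Transelliptical models keep the rank-based estimator (Liu et al., 2012b; Barber & Kolar, 2018), but their graphs no longer describe conditional independence, because a single conditional independence forces an elliptical law to be Gaussian (Baba et al., 2004; Rossell & Zwiernik, 2021). Forest models keep conditional independence but forbid cycles. Lafferty et al. (2012) present forests and the nonparanormal as complementary approaches and leave open the search for others.

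In this paper we give an answer that assumes no parametric form. We consider classes of copulas closed under two operations. *Marginalization* allows variables to go unobserved. *Markov combination* joins two models along the variables they share, with conditional independence across the junction (Dawid & Lauritzen, 1993). We also assume that one bivariate member is strictly monotonically dependent and has a density in $L^p$ for some $p>2$. The other members may be singular, tail dependent or nonmonotone. If such a class contains a single non-Gaussian copula, we prove the following.

- **Graph.** On the total variation closure of the class, no function of the Kendall matrix, or of the Spearman matrix, returns the graph, even for $d=3$.
- **Parameters.** No finite number of continuous statistics identifies the bivariate members of that closure.
- **Rate.** The minimax squared Hellinger risk for the bivariate members of the class, multiplied by $n$, tends to infinity.

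Thus, among these classes, the properties on which the SKEPTIC rests characterize the nonparanormal. The closest results we know are the elliptical ones above, which work inside a given family, and the characterizations of the normal law by linear regression (Kagan et al., 1973; Diaconis & Ylvisaker, 1979), which assume linearity on a given scale. Here both the scale and the linearity are derived.

## 2. Background

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_q$ for the $L^2$ inner product and the $L^q$ norm, and $(f\otimes g)(u,v)=f(u)g(v)$. Norms of integral operators always refer to their kernels. The standard normal density and distribution function are $\phi$ and $\Phi$. Joint cumulants of order $k$ are denoted by $\kappa_k$. The squared Hellinger distance is $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. A variable $\zeta$ is sub-Gaussian if $\mathbb E e^{c\zeta^2}<\infty$ for some $c>0$.

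### 2.1. Copulas and the SKEPTIC

A *copula* is the law of a vector with Uniform$(0,1)$ coordinates. When $X$ has continuous margins, its graph and the law of its ranks depend only on its copula. It is nonparanormal when the copula is *Gaussian*, meaning that $(\Phi^{-1}(U_j))_{j\le d}\sim N(0,\Sigma)$. We allow $\Sigma$ to be singular. In this case (Kruskal, 1958)

$$\Sigma_{jk}=\sin\Big(\frac\pi2\tau_{jk}\Big)=2\sin\Big(\frac\pi6\rho_{jk}\Big).\tag{2.1}$$

The population SKEPTIC forms either matrix in (2.1) and reads the graph from the zeros of its inverse. Our results cover the following statistics.

**Definition 2.1.** A *smooth rank correlation* is a real function $s$ of bivariate copulas that is continuous in total variation, is unchanged by exchanging the coordinates, and satisfies, for copulas $C$ with density $c$,

$$s(C)=\iint (g\otimes g)(c-1)+o(\|c-1\|_1).\tag{2.2}$$

Here $g$ is bounded, centered, nondecreasing and nonconstant.

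Spearman's rho satisfies (2.2) with $g(u)=\sqrt3(2u-1)$ and no remainder. Kendall's tau satisfies it with $g(u)=\sqrt2(2u-1)$ and remainder at most $\|c-1\|_1^2$. Hence both statistics in (2.1) qualify.

### 2.2. Graphical Classes

**Definition 2.2.** A set $\mathcal C=\bigcup_d\mathcal C_d$ of copulas is a *graphical class* if it has two properties.

1. *Marginalization.* If a vector has its law in $\mathcal C$, so does every subvector, in any order.
2. *Markov combination.* If $(W_1,W_2)$ and $(W_2,W_3)$ have laws in $\mathcal C$ that agree on the subvector $W_2$, then $\mathcal C$ contains the joint law with these margins and $W_1\perp\!\!\!\perp W_3\mid W_2$.

The Gaussian copulas form a graphical class. We write $W\in\mathcal C$ when the law of $W$ is in $\mathcal C$, and $\overline{\mathcal C}_d$ for the closure of $\mathcal C_d$ in total variation.

**Definition 2.3.** A pair $(U,V)$ with uniform margins is *regular* if it has a density in $L^p$ for some $p>2$ and, for some versions of the conditional laws, the functions

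$$u\mapsto\mathbb P(V>w\mid U=u),\qquad v\mapsto\mathbb P(U>w\mid V=v),\qquad 0<w<1,$$

are all strictly increasing or all strictly decreasing.

A Gaussian copula with correlation $0<|r|<1$ is regular, since its density is in $L^p$ for $p<1+1/|r|$.

We identify the copula of $(U,V)$ with the operator $Sf=\mathbb E[f(V)\mid U]$, whose kernel is the copula density when there is one. Exchanging the coordinates gives $S^*$. A chain with links $S$ and $S'$ has operator $SS'$ between its ends (Darsow et al., 1992). Thus $\mathcal C_2$ is closed under products and adjoints. The independence copula is denoted by $\Pi$. Combination over a single variable is continuous in total variation.

## 3. Gaussian Resampling

Throughout this section and the next, $\mathcal C$ is a graphical class containing a regular pair.

### 3.1. Main Idea

Attach to a vector $W\in\mathcal C$ many conditionally independent variables, each at the end of a long chain. Then draw a second copy of $W$ from its posterior given those variables. Both steps stay inside $\mathcal C$. In the limit, the attached variables act as an observation in Gaussian noise, whatever the class may be.

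When this observation is weak, the posterior mean has an expansion in polynomials whose leading coefficients are cumulants. A non-Gaussian law has infinitely many nonzero cumulants, and we show that a non-Gaussian class has infinitely many linearly independent regression functions.

Several ingredients are classical. Lemma 3.1 concerns the canonical expansion of Lancaster (1958) and has a finite analogue in Schriever (1983). Conditionally independent copies are the device used by Zhang & Yeung (1998) for entropy inequalities. The limit is an instance of local asymptotic normality (Le Cam, 1986), and related weak-signal expansions appear in Guo et al. (2011).

### 3.2. The Leading Score

Let $S_0$ be the regular pair and set $T=S_0S_0^*\in\mathcal C_2$. This operator is positive semidefinite, and its kernel is in $L^p$ by Jensen's inequality.

**Lemma 3.1.** *On centered functions, the largest eigenvalue $\lambda$ of $T$ is simple and lies in $(0,1)$. Its unit eigenfunction $\xi$ can be taken strictly increasing and has moments of all orders. Consequently*

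$$T^m=\Pi+\lambda^m\,\xi\otimes\xi+D_m,\qquad \|D_m\|_2=o(\lambda^m).\tag{3.1}$$

*Proof.* Up to sign and an additive constant, a bounded monotone function is a positive mixture of indicators $1_{(w,1)}$. Applying Definition 2.3 twice shows that $k_w=T1_{(w,1)}$ is strictly increasing, after modification on a null set. Hence $T$ preserves nondecreasing functions and $\lambda>0$.

Since $T$ is compact, $\lambda^{-m}T^m$ converges on centered functions to the projection onto the top eigenspace. Nondecreasing functions have dense span, so there is a nondecreasing unit eigenfunction $\xi$. For almost all $u<u'$,

$$\lambda\{\xi(u')-\xi(u)\}=\int\{k_w(u')-k_w(u)\}\,d\xi(w)>0 .$$

Thus $\xi$ is strictly increasing, and $\lambda\,d\xi=\int dk_w\,d\xi(w)$ as measures.

Let $f\ne0$ be centered with $Tf=\lambda f$, and put $H(w)=\int_w^1f$. For nondecreasing $g\in L^2$, Fubini's theorem gives

$$\int|H|\,dg\le\int|f|\,|g-g(\tfrac12)|<\infty,\qquad \langle f,g\rangle=\int H\,dg .$$

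In particular $\lambda H(w)=\int H\,dk_w$. The function $H$ is continuous and $dk_w$ charges every interval. If $H$ took both signs, we would have $\lambda|H(w)|<\int|H|\,dk_w$ for every $w$. Integrating against $d\xi$ would give $\lambda\int|H|\,d\xi<\lambda\int|H|\,d\xi$. So $H$ has one sign and $\langle f,\xi\rangle=\int H\,d\xi\neq0$. This proves simplicity.

If $\lambda=1$, a pair with operator $T$ would satisfy $\xi(U)=\xi(U')$ and hence $U=U'$, although it has a density. Finally, $T$ is bounded from $L^2$ to $L^p$ and on $L^\infty$. By interpolation it maps $L^q$ into $L^{qp/2}$ for $q\ge2$. Iterating $\xi=\lambda^{-1}T\xi$ gives all moments. □

For $W\in\mathcal C$, define the set of *regression functions*

$$\mathcal R_0(W)=\big\{c\,\mathbb E[\xi(U)\mid W]:\ (W,U)\in\mathcal C,\ U\text{ a single variable},\ c\in\mathbb R\big\},$$

and let $\mathcal R(W)$ be its closure in $L^2$. Elements of $\mathcal R_0(W)$ are centered and have all moments. Attaching $U$ to the coordinate $W_j$ through $T$ shows that $\xi(W_j)\in\mathcal R_0(W)$.

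### 3.3. Resampling Within the Class

Let $\eta=(\eta_1,\ldots,\eta_r)$ be a function of $W$, which we call the *signal*. Let $Y=\eta+N$, where $N\sim N(0,I_r)$ is independent of $W$. Let $W'$ be a conditionally independent copy of $W$ given $Y$, and define

$$R_\eta f=\mathbb E[f(W')\mid W]=\mathbb E\big[\mathbb E[f(W)\mid Y]\,\big|\,W\big].$$

**Lemma 3.2.** *The law of $(W,W')$ is continuous in total variation as a function of $\eta\in L^2$. If $W\in\mathcal C_d$ and $\eta_1,\ldots,\eta_r\in\mathcal R(W)$, then this law belongs to $\overline{\mathcal C}_{2d}$, and $R_\eta$ maps $\mathcal R(W)$ into itself.*

*Proof.* Let $P$ be the law of $W$. For nonnegative $\ell\in L^1(P)$ put $\Psi(\ell)=\ell\otimes\ell/\|\ell\|_1$, with $\Psi(0)=0$. The triangle inequality gives

$$\|\Psi(\ell)-\Psi(\ell')\|_1\le3\|\ell-\ell'\|_1 .$$

If an observation has likelihood $L(w,y)$ with respect to a probability measure $Q(dy)$, the resampled pair has density $\int\Psi(L(\cdot,y))\,Q(dy)$ with respect to $P\otimes P$. Likelihoods are nonnegative and have mean one. By Scheffé's lemma, resampled pairs therefore converge in total variation whenever their likelihoods, realized on a common space with $w\sim P$ independent of the observations, converge in probability.

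The Gaussian observation has likelihood

$$L=\exp\{\eta(w)\cdot Z-|\eta(w)|^2/2\},\qquad Z\sim N(0,I_r).$$

This proves the continuity statement. We may now assume that $\eta_j=c_j\zeta_j$, where $\zeta_j=\mathbb E[\xi(U_j)\mid W]$ and $(W,U_j)\in\mathcal C$. Changing the sign of $\eta_j$ does not affect the law of $(W,W')$, so we may take $c_j>0$.

Attach a variable to $U_j$ through $T^m$, and drop $U_j$. By (3.1), the new variable has conditional density

$$1+\lambda^m\zeta_j(w)\xi(y)+e_{jm}(w,y),\qquad \|e_{jm}\|_2=o(\lambda^m),\quad\int e_{jm}(w,y)\,dy=0 .$$

By combination over $W$, attach $\lceil c_j^2\lambda^{-2m}\rceil$ such variables $Y_{ji}$ for each $j$, all conditionally independent. Combine the resulting law with itself over the $Y_{ji}$, and then drop them. This gives a resampled pair $(W,W^{(m)})\in\mathcal C$.

Let $Q$ make the $Y_{ji}$ independent and uniform. The likelihood is $L_m=\prod_{j,i}(1+a_{ji})$, where

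$$a_{ji}=\lambda^m\zeta_j(w)\xi(Y_{ji})+e_{jm}(w,Y_{ji}).$$

Under $P\otimes Q$, both $\mathbb E(\sum_ie_{jm})^2$ and $\mathbb E\sum_ie_{jm}^2$ tend to zero. Since $\xi\in L^2$, it follows that $\max|a_{ji}|\to0$ and $\sum a_{ji}^2\to|\eta(w)|^2$ in probability. Hence

$$\log L_m=\eta(w)\cdot Z_m-\tfrac12|\eta(w)|^2+o_P(1),\qquad Z_{mj}=\frac{\lambda^m}{c_j}\sum_i\xi(Y_{ji}).$$

The central limit theorem and Skorokhod's representation give a common space on which $Z_m\to Z$. There $L_m\to L$ in probability, so $(W,W^{(m)})\to(W,W')$ in total variation.

It follows that $\mathbb E[f(W^{(m)})\mid W]\to R_\eta f$ in $L^2$ for bounded $f$. These operators are contractions, so the same holds for all $f\in L^2$. If $f=\mathbb E[\xi(U)\mid W]$, attaching $U$ to $W^{(m)}$ shows that $\mathbb E[f(W^{(m)})\mid W]\in\mathcal R_0(W)$. Taking limits proves the last claim. □

### 3.4. Weak Signals

**Lemma 3.3.** *Let $f$ and $\eta$ be centered functions of $W$ with all moments finite. There are polynomials $q_k$ of degree at most $k$ such that, for every $m$,*

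$$R_{\sqrt t\eta}f=\sum_{k=1}^mt^kq_k(\eta)+o(t^m)\quad\text{in }L^2,\qquad t\downarrow0 .\tag{3.2}$$

*The part of $q_k(z)$ of degree $k$ is $\kappa_{k+1}(f,z\cdot\eta,\ldots,z\cdot\eta)/k!$. Moreover $q_1(\eta)=\sum_j\langle f,\eta_j\rangle\eta_j$.*

*Proof.* Put $\varepsilon=\sqrt t$ and $Y=\varepsilon\eta+N$. Then $\mathbb E[f\mid Y=y]=M_f(y)/M_1(y)$, where

$$M_f(y)=\frac{\mathbb E[f\,\phi(y-\varepsilon\eta)]}{\phi(y)}=\mathbb E\big[f\,e^{\varepsilon y\cdot\eta-t|\eta|^2/2}\big].$$

As a formal series, the ratio is $\sum_{a,b\ge0}t^bF_{ab}(\varepsilon y)$, with $F_{ab}$ a homogeneous polynomial of degree $a$. By the definition of cumulants,

$$F_{a0}(x)=\kappa_{a+1}(f,x\cdot\eta,\ldots,x\cdot\eta)/a!.$$

Fix $K$ and let $E=\{y:|y|^2\le K\log(1/\varepsilon)\}$. Each derivative of $\phi$ is bounded. Thus the Taylor remainder of order $l$ for $M_f$, as a function of $\varepsilon$, is $O(\varepsilon^l/\phi(y))$, which is $O(\varepsilon^{l-K/2})$ on $E$. Here $l$ is arbitrary, and the Taylor coefficients are polynomials in $y$. The same applies to $M_1$, which tends to one uniformly on $E$. Dividing gives

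$$\mathbb E[f\mid Y=y]=\sum_{a+2b\le2m}t^bF_{ab}(\varepsilon y)+o(t^m)\quad\text{uniformly on }E .$$

Also $\mathbb P(Y\notin E)=O(\varepsilon^{K/3})$, while $\mathbb E[f\mid Y]$ and the displayed sum at $y=Y$ are bounded in $L^4$. Taking $K>24m$ shows that the expansion holds in $L^2$.

Now condition on $W$. The average of $t^bF_{ab}(t\eta+\sqrt tN)$ over $N$ is a sum, over $0\le i\le a/2$, of terms with power $t^{a+b-i}$ and degree $a-2i$ in $\eta$. The degree never exceeds the power, and equals it only when $b=i=0$. This gives (3.2) and the leading terms. Since $R_{\sqrt t\eta}f$ is centered, the term of order zero and the constant in $q_1$ vanish. □

We will use (3.2) as follows. If $R_{\sqrt t\eta}f$ lies in a closed subspace for all small $t$, then by induction so does every $q_k(\eta)$.

**Corollary 3.1.** *Suppose that $\zeta_0,\ldots,\zeta_r\in\mathcal R(W)$ have all moments and $\langle\zeta_j,\zeta_0\rangle>0$ for every $j$. Then $\sum_jb_j\zeta_j\in\mathcal R(W)$ for all $b_j\geq0$.*

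*Proof.* Take $\eta_j=(b_j/\langle\zeta_j,\zeta_0\rangle)^{1/2}\zeta_j$. Then $t^{-1}R_{\sqrt t\eta}\zeta_0$ belongs to $\mathcal R(W)$ by Lemma 3.2 and converges to $\sum_jb_j\zeta_j$ by Lemma 3.3. □

We also need the density of the resampled pair when $W$ is a single uniform variable. Fix centered $\eta_1,\ldots,\eta_r$ with all moments. For $b\in[0,\infty)^r$, let $A_b$ be the copula of $(W,W')$ for the signal $(\sqrt{b_j}\,\eta_j)_j$. It is exchangeable and has a strictly positive density $c_b$. Put $G_b=\sum_jb_j\,\eta_j\otimes\eta_j$.

**Lemma 3.4.** *As $t\downarrow0$, uniformly over bounded $b$ and $b'$,*

$$\big\|\sqrt{c_{tb}}-1-\tfrac t2G_b\big\|_2=o(t),\tag{3.3}$$

$$\|A_{tb}-\Pi-tG_b\|_1=o(t),\qquad\|A_{tb}A_{tb'}-\Pi-t^2G_bG_{b'}\|_1=o(t^2).\tag{3.4}$$

*Proof.* Absorb $\sqrt{b_j}$ into $\eta_j$. The estimates below use only upper bounds on moments, which gives the uniformity. Keep the notation of the preceding lemma, with $K=15$, and put $\ell(u,y)=e^{\varepsilon y\cdot\eta(u)-t|\eta(u)|^2/2}$. Then

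$$c_{tb}(u,v)=\int\frac{\ell(u,y)\ell(v,y)}{M_1(y)}\,\phi(y)\,dy .$$

Let $D=\{|\eta|\le\varepsilon^{-1/10}\}$. Define $\tilde c$ on $D\times D$ by restricting the integral to $E$, and set $\tilde c=0$ elsewhere. Then $0\le\tilde c\le c_{tb}$ and

$$\|c_{tb}-\tilde c\|_1\le2\,\mathbb P(W\notin D)+\mathbb P(Y\notin E)=o(t^2).\tag{3.5}$$

Let $\Gamma=\operatorname{Cov}(\eta)$. Uniformly on $D\times E$,

$$\ell=1+\varepsilon\,y\cdot\eta+\tfrac t2\{(y\cdot\eta)^2-|\eta|^2\}+o(t),\qquad M_1=1+\tfrac t2\{y^T\Gamma y-\operatorname{tr}\Gamma\}+o(t).$$

The linear term and the terms in braces have Gaussian mean zero, and extending the polynomial integrals from $E$ to $\mathbb R^r$ costs $o(t)$. Hence $\tilde c=1+tG_b+o(t)$ uniformly on $D\times D$. On that set $t^2G_b^2=o(t)$, and its complement has probability smaller than any power of $t$. Therefore

$$\|\tilde c-1-tG_b\|_2=o(t),\qquad\big\|\sqrt{\tilde c}-1-\tfrac t2G_b\big\|_2=o(t).$$

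Together with (3.5), this proves (3.3) and the first part of (3.4).

For the second part, write $A_{tb}A_{tb'}-\Pi=(A_{tb}-\Pi)(A_{tb'}-\Pi)$. The kernels $c_{tb}-1$ and $\tilde c-1$ have absolute row and column integrals at most two. By (3.5), replacing each factor by its truncation changes the product by $o(t^2)$ in $L^1$. The product of the truncations is $t^2G_bG_{b'}+o(t^2)$ in $L^2$. □

## 4. Theoretical Properties

We first show that the Gaussianity of the whole class, in every dimension, is decided by one space of univariate functions. The statistical conclusions then follow.

### 4.1. The Space of Regression Functions

Define

$$\mathcal V=\operatorname{span}\{S\xi:\ S\in\mathcal C_2,\ \langle S\xi,\xi\rangle\ne0\}\subset L^2(0,1).$$

We use the theorem of Marcinkiewicz (1939) in the following form: a random variable with all moments finite and only finitely many nonzero cumulants is Gaussian.

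**Theorem 4.1.** *Let $\mathcal C$ be a graphical class containing a regular pair. If $\mathcal V$ is finite dimensional, then every member of $\mathcal C$ is a Gaussian copula.*

*Proof.* Let $U$ be a single uniform variable. Since $\mathcal V$ is closed, it contains every $\zeta\in\mathcal R(U)$ with $\langle\zeta,\xi\rangle\ne0$.

*Step 1: $\xi=\Phi^{-1}$.* By Lemmas 3.2 and 3.3, $R_{\sqrt t\xi}\xi\in\mathcal V$ for small $t$. Hence every coefficient $q_k(\xi)$ lies in $\mathcal V$. If $\kappa_{k+1}(\xi)\ne0$, then $q_k$ has degree exactly $k$. Polynomials in $\xi$ of distinct degrees are linearly independent, because $\xi(U)$ has no atoms. So only finitely many cumulants are nonzero, and $\xi(U)$ is standard normal. Since $\xi$ is increasing, $\xi=\Phi^{-1}$.

*Step 2: regressions are linear.* Now $R_\xi$ is the Gaussian copula with correlation $1/2$. Its eigenfunctions are the Hermite polynomials in $\xi$, with simple eigenvalues $2^{-k}$. It preserves $\mathcal R(U)$ and halves inner products with $\xi$, so it preserves $\mathcal V$. A finite dimensional invariant subspace of a self-adjoint operator is spanned by eigenfunctions. Thus $\mathcal V$ consists of polynomials in $\xi$.

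Each generator $S\xi$ is sub-Gaussian by Jensen's inequality, so its degree is at most one. Therefore $\mathcal V=\mathbb R\xi$.

For $W\in\mathcal C$ write $\xi_j=\xi(W_j)$. By marginalization, conditioning on $W_1$ maps $\mathcal R(W)$ into $\mathcal R(W_1)$. We conclude that

$$\zeta\in\mathcal R(W),\quad\langle\zeta,\xi_1\rangle\ne0\quad\Longrightarrow\quad\mathbb E[\zeta\mid W_1]\in\mathbb R\xi_1 .\tag{4.1}$$

*Step 3: if $\zeta_1,\ldots,\zeta_r\in\mathcal R(W)$ are sub-Gaussian and positively correlated with $\xi_1$, then $(\xi_1,\zeta_1,\ldots,\zeta_r)$ is Gaussian.*

For $b\in[0,\infty)^r$ put $\eta=\xi_1+\sum_jb_j\zeta_j$. By Corollary 3.1, $\eta\in\mathcal R(W)$. So $R_{\sqrt t\eta}\eta\in\mathcal R(W)$, and by (3.2) this function is positively correlated with $\xi_1$ for small $t$. By (4.1), the coefficients in its expansion satisfy

$$\mathbb E[q_k(\eta)\mid W_1]\in\mathbb R\xi_1 .$$

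Let $\mathbb E_x$ denote expectation given $\xi_1>x$, for $x\geq1$. The last display gives $\mathbb E_xq_k(\eta)=O(x)$.

Every sub-Gaussian $\zeta$ satisfies $\mathbb E_x|\zeta|^j=O(x^j)$. Indeed, for large $K$, the quantity $\mathbb E|\zeta|^j1\{|\zeta|>Kx\}$ is at most a constant times $\mathbb P(\xi_1>x)$. Fix $k\ge2$. By the binomial formula and Hölder's inequality, there is $K'\geq1$ such that, for $1\le j\le k$ and $|b|\le1$,

$$x^j\le\mathbb E_x\xi_1^j\le K'x^j,\qquad|\mathbb E_x\eta^j-\mathbb E_x\xi_1^j|\le K'|b|\,x^j .$$

When $|b|\le1/(2K')$, each $\mathbb E_x\eta^j$ therefore has exact order $x^j$. Since $\mathbb E_xq_k(\eta)=O(x)$, the degree of $q_k$ is at most one. Lemma 3.3 gives

$$\kappa_{k+1}\Big(\xi_1+\sum_jb_j\zeta_j\Big)=0 .$$

The left side is a polynomial in $b$ that vanishes on an open set, so it vanishes identically. By homogeneity, all joint cumulants of order $k+1$ vanish. This holds for every $k\ge2$, which proves the claim.

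*Step 4: an arbitrary member.* Apply Step 3 to a pair with operator $T$, taking $\zeta_1=\xi_2$. It shows that $T$ is the Gaussian copula with correlation $\lambda$.

Let $W^0\in\mathcal C_d$. Attach a new variable to each coordinate through $T$, and let $W\in\mathcal C_d$ consist of the new variables. Then

$$\eta:=(\xi_1,\ldots,\xi_d)=\lambda\,\xi(W^0)+\sqrt{1-\lambda^2}\,Z,\tag{4.2}$$

where $\xi$ acts coordinatewise and $Z\sim N(0,I_d)$ is independent of $W^0$.

For small $t$, the variables $R_{\sqrt t\eta}\xi_1$ belong to $\mathcal R(W)$, are sub-Gaussian by Jensen's inequality, and are positively correlated with $\xi_1$. By Step 3, their closed linear span consists of Gaussian variables. Hence each coefficient $q_k(\eta)$ in their expansion is Gaussian.

Suppose that $q_k$ had degree at least two. Given $W^0$, it would be a polynomial of the same degree in $Z$, growing at least quadratically in absolute value on an open cone. Then $\mathbb E\exp\{c\,q_k(\eta)^2\}$ would be infinite for every $c>0$, a contradiction. Consequently

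$$\kappa_{k+1}(\xi_1,z\cdot\eta,\ldots,z\cdot\eta)=0\qquad\text{for all }z\text{ and all }k\ge2 .$$

The same holds with any $\xi_j$ in the first position. So all cumulants of $\eta$ of order at least three vanish. By (4.2), so do those of $\xi(W^0)$, which is therefore Gaussian. □

### 4.2. Graphs, Parameters and Rates

Define the minimax risk

$$\mathfrak M_n(\mathcal C)=\inf_{\widehat P}\sup_{C\in\mathcal C_2}\mathbb E_C\,h^2(\widehat P,C),$$

where $\widehat P$ is based on $n$ independent draws from $C$. The margins are known in this problem, so a lower bound also applies when they are unknown. We can now state the main result.

**Theorem 4.2.** *Let $\mathcal C$ be a graphical class containing a regular pair and at least one non-Gaussian copula, of any dimension.*

*(a) For every smooth rank correlation $s$, two members of $\overline{\mathcal C}_3$ have the same values $(s_{12},s_{23},s_{13})$, while $U_1\perp\!\!\!\perp U_3\mid U_2$ holds under exactly one of them. Moreover, $\mathcal C_3$ contains a law with $U_1\perp\!\!\!\perp U_3\mid U_2$ for which the matrix $[s_{jk}]$, with unit diagonal, is positive definite and its inverse has a nonzero $(1,3)$ entry.*

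*(b) Some member of $\mathcal C_2$ is not exchangeable. For every $k$, no map $\overline{\mathcal C}_2\to\mathbb R^k$ that is continuous in total variation is one-to-one, even on the exchangeable members.*

*(c) $n\,\mathfrak M_n(\mathcal C)\to\infty$.*

*Proof.* By Theorem 4.1, $\mathcal V$ is infinite dimensional. All signals below lie in $\mathcal R(U)$ and have all moments. By Lemma 3.2, the corresponding copulas $A_b$ belong to $\overline{\mathcal C}_2$ and depend continuously on $b$.

*(a)* We show that the values of $s$ attained by chains fill an open set, and then place a law that is not a chain inside it.

Let $g$ be as in (2.2). Since $g$ is nondecreasing and nonconstant and $\xi$ is strictly increasing, $\langle g,\xi\rangle>0$. Choose $\zeta\in\mathcal R_0(U)\setminus\mathbb R\xi$ with $\langle\zeta,\xi\rangle>0$. By Corollary 3.1, $\xi+\delta\zeta\in\mathcal R(U)$ for $\delta>0$. Taking $\delta$ small and rescaling $\xi$ and $\xi+\delta\zeta$ gives linearly independent $\eta_1,\eta_2\in\mathcal R(U)$ with $\langle g,\eta_j\rangle=1$.

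Since $\eta_1-\eta_2$ cannot be orthogonal to both $\eta_1$ and $\eta_2$, there is $\beta>0$ such that $\psi=\eta_1+\beta\eta_2$ satisfies $\langle\eta_1-\eta_2,\psi\rangle\ne0$.

For $b$ near $b^0=(1,\beta,1)$, consider the chain $U_1-U_2-U_3$ with links $A_{t(b_1,b_2)}$ and $A_{t(b_3,\beta b_3)}$. Put $F_t(b)=(s_{12}/t,\ s_{23}/t,\ s_{13}/t^2)$. This map is continuous. By (2.2) and (3.4), it converges uniformly near $b^0$ to

$$F(b)=\big(b_1+b_2,\ \ (1+\beta)b_3,\ \ b_3\langle b_1\eta_1+b_2\eta_2,\psi\rangle\big).$$

The Jacobian determinant of $F$ at $b^0$ is $(1+\beta)\langle\eta_1-\eta_2,\psi\rangle\ne0$. By Brouwer's fixed point theorem, the image of $F_t$ contains a fixed ball about $F(b^0)$ for all small $t$. Fix $t$ so small that $F_t(b^0)$ is interior to this ball and the entries $s_{jk}$ are all less than $1/2$ in absolute value. Write $A=A_{t(1,\beta)}$, which differs from $\Pi$. Then chains in $\overline{\mathcal C}_3$ attain every point in a neighborhood $O$ of $(s(A),s(A),s(A^2))$.

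Next let $B=R_{K\xi}\in\overline{\mathcal C}_2$. Take a hidden variable, and attach $U_1$ and $U_3$ to it through $A$ and $U_2$ through $B$. The law of $(U_1,U_2,U_3)$ lies in $\overline{\mathcal C}_3$. Its pairs $(1,2)$, $(2,3)$ and $(1,3)$ have operators $AB$, $BA$ and $A^2$.

Since $\xi$ is one-to-one, bounded continuous functions of $\xi$ are dense in $L^2$. Each is recovered from $K\xi+N$ as $K\to\infty$. So $B$ tends strongly to the identity on $L^2$, and hence on $L^1$. Applying this to each section of the density of $A$ shows that $AB$ and $BA$ tend to $A$ in total variation. For large $K$, the values of $s$ for this law therefore lie in $O$, and are shared by a chain.

If this law satisfied $U_1\perp\!\!\!\perp U_3\mid U_2$, we would have $A^2=AB^2A$, and so $\|BAf\|_2=\|Af\|_2$ for all $f$. But $B$ has a strictly positive density, so it strictly reduces the norm of every nonconstant function. This contradicts $A\ne\Pi$ and proves the first claim.

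For the second claim, choose one of the chains above with $s_{13}\ne s_{12}s_{23}$, which is possible because $O$ has interior. Approximating its links by members of $\mathcal C_2$ gives a chain in $\mathcal C_3$ with the same inequality. Its matrix is diagonally dominant, and the $(1,3)$ entry of the inverse is $(s_{12}s_{23}-s_{13})/\det[s_{jk}]\neq0$.

*(b)* If every $S\in\mathcal C_2$ were self-adjoint, then $ST=(ST)^*=TS$. Since $\lambda$ is simple, this would give $S\xi\in\mathbb R\xi$ for all $S$, and $\mathcal V$ would have dimension one.

Now choose linearly independent $\eta_1,\ldots,\eta_r\in\mathcal R_0(U)$, where $r$ is arbitrary. The linear map $b\mapsto G_b$ is one-to-one on $\mathbb R^r$. Take $r=k+1$ and a sphere $\{b^0+\theta:|\theta|=1\}$ in the positive orthant. By (3.3), for small $t$ the exchangeable copulas $A_{t(b^0+\theta)}$ and $A_{t(b^0-\theta)}$ are distinct for every unit $\theta$. By the Borsuk–Ulam theorem, any continuous map into $\mathbb R^k$ takes equal values on one such pair.

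*(c)* Keep these signals, with $r$ arbitrary. Choose $e_1,\ldots,e_r\in\mathbb R^r$ so that the kernels $G_{e_i}/2$ are orthonormal. Choose $b^0$ so that $b^\omega=b^0+\sum_i\omega_ie_i$ is in the positive orthant for all $\omega\in\{0,1\}^r$. Put $C_\omega=A_{b^\omega/\sqrt n}$. By (3.3),

$$n\,h^2(C_\omega,C_{\omega'})\to\|\omega-\omega'\|_1 .$$

For neighboring $\omega$ and $\omega'$, the Hellinger affinity of the $n$-fold products tends to $e^{-1/2}$. Assouad's lemma states that if all neighboring affinities are at least $\alpha$, then $\max_\omega\mathbb E_\omega\|\widehat\omega-\omega\|_1\ge r\alpha^2/4$ for every estimator $\widehat\omega$ (Tsybakov, 2009, Chapter 2).

Given $\widehat P$, let $C_{\widehat\omega}$ be a nearest member of this finite family, so that $h^2(C_{\widehat\omega},C_\omega)\le4h^2(\widehat P,C_\omega)$. For fixed $n$, the risk of $\widehat P$ is continuous in total variation, so its suprema over $\mathcal C_2$ and $\overline{\mathcal C}_2$ agree. Hence

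$$\liminf_{n\to\infty}n\,\mathfrak M_n(\mathcal C)\ge\frac r{16e}.$$

Since $r$ is arbitrary, (c) follows. □

**Corollary 4.1.** *For a graphical class containing a regular pair, the following are equivalent, and remain so with Spearman's rho in place of Kendall's tau.*

1. *Every member is Gaussian.*
2. *On $\overline{\mathcal C}_3$, the graph is a function of the matrix of Kendall's tau.*
3. *Kendall's tau is one-to-one on $\mathcal C_2$.*
4. *$\mathfrak M_n(\mathcal C)=O(1/n)$.*

*Proof.* If statement 1 fails, Theorem 4.2 shows that the others fail. For statement 3, note that a copula and its transpose have the same tau.

Suppose that statement 1 holds. Limits of Gaussian copulas are Gaussian, so (2.1) gives statements 2 and 3. For statement 4, the variables $\Phi^{-1}(U_1)\pm\Phi^{-1}(U_2)$ are independent centered Gaussians. Estimate each variance $\sigma^2$ by the sample mean square $\widehat\sigma^2$. The estimate is exact if $\sigma=0$. Otherwise its squared Hellinger loss is at most a universal constant times $(\widehat\sigma^2/\sigma^2-1)^2$, which has mean $2/n$. □

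**Remark 4.1.** A graphical class that contains the Gaussian copulas automatically contains a regular pair. Theorem 4.2 therefore applies to every proper enlargement of the nonparanormal that is closed under the two operations, with no condition on the added copulas.

## 5. Examples

The first two examples show the role of the assumptions. The third exhibits the failure in Theorem 4.2(b) explicitly.

### 5.1. Forests with Hidden Nodes

Let $\xi(u)=\sqrt3(2u-1)$. The Farlie–Gumbel–Morgenstern copulas $S_\theta=\Pi+\theta\,\xi\otimes\xi$ are regular for $0<|\theta|\le1/3$, and $S_\theta S_{\theta'}=S_{\theta\theta'}$. Take all margins of forest models with these edges. This non-Gaussian class is closed under marginalization and under combination over a single variable, yet its pairs form a one-parameter exchangeable family. So combination over larger sets cannot be omitted from Definition 2.2.

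### 5.2. Binary Variables

Take all copulas whose densities are constant on each of the $2^d$ dyadic cubes of side $1/2$. They form a non-Gaussian graphical class. Its pairs are exchangeable, have one parameter, have bounded densities, and are weakly monotonically dependent. So strict monotonicity cannot be replaced by weak monotonicity in Definition 2.3.

### 5.3. Resampling from Three Neighbors

Attach $Y_1,Y_2,Y_3$ to $U$ through $S_\theta$, and let $R$ be the copula obtained by resampling $U$ given these three variables. Let $p_1,p_2,p_3$ be the elementary symmetric polynomials in the $\xi(Y_i)$. Since $\mathbb E\xi^4=9/5$,

$$\mathbb E[\xi(U)\mid Y_1,Y_2,Y_3]=\frac{\theta p_1+\frac95\theta^3p_3}{1+\theta^2p_2}.$$

Integrating against $\prod_i\{1+\theta\xi(u)\xi(y_i)\}$ shows that $R\xi$ is a cubic in $\xi$ with leading coefficient

$$\big(\tfrac95-3\big)\theta^6+O(\theta^8)=\kappa_4(\xi)\,\theta^6+O(\theta^8).$$

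For small $\theta\neq0$, the function $RS_\theta\xi$ is cubic and $S_\theta R\xi$ is linear. Every graphical class containing $S_\theta$ thus contains the distinct copulas $RS_\theta$ and $S_\theta R$. They are transposes, so they have the same Kendall's tau and Spearman's rho.

## 6. Conclusions

Among classes of copulas that are closed under marginalization and Markov combination and contain a regular pair, only the nonparanormal ones have their pairs identified by a rank correlation, their graphs determined by the rank correlation matrix on the closure, or their bivariate laws estimable at the parametric Hellinger rate. A larger model with any of these properties must give up one of the two operations, as transelliptical and forest models do.

Three questions remain open. We do not know whether the integrability condition on the regular pair can be removed, whether combination over sets of bounded size suffices, or how slowly $n\,\mathfrak M_n(\mathcal C)$ can diverge.
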